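# THE PRICE OF NEURON RESOLUTION: FROM A LIMIT FOR ALL SPIKE CODES TO OPTIMAL CROSS-RESOLUTION TRANSFER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spiking networks with limited-resolution neurons are often obtained by aligning a student, layer by layer, with a high-resolution teacher. Error bounds for individual methods do not tell us whether a better spike code, richer calibration, or end-to-end optimization could remove the remaining error. We determine the smallest attainable error exactly for wide networks with Gaussian weights and inputs. The result covers feed-forward architectures with Lipschitz components, including residual connections and clipped multi-head attention. The lower bound holds for every spike code, even with unlimited analog memory and a jointly optimized calibration record whose size is any vanishing fraction of the number of weights. Progressive alignment attains this bound using the teacher's weights and one calibrated bias per neuron and token. For a single token, the same student is optimal at every layer and at the output. For plain networks of depth $L$ with a fixed input code, we also show that unrestricted retraining saves at most $\frac12\log_2L$ bits per neuron. Finally, we determine the resolution required by plain and residual networks up to an additive constant.

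## 1 INTRODUCTION

Converted spiking large language models (LLMs) keep the weights of a pretrained network and represent its activations by spike trains (Xing et al., 2025; Zheng et al., 2026). Their cost depends on neuron resolution, the number of distinct trains that a neuron can emit. Lower resolution saves spikes and time steps, but it introduces an error in front of every weight matrix.

Anonymous (2026) bound the accumulation of this error and observe that it accompanies weaker zeroth-order (ZO) fine-tuning. They propose to learn the task at high resolution and then transfer it. Each block of a limited-resolution student is fitted to the teacher, using inputs produced by the student blocks already fitted.

This proposal raises two questions that an upper bound cannot answer. First, how much of the teacher can a student of a given resolution retain? Second, does fitting one layer at a time sacrifice anything? Both require a comparison with all students. A student might use spikes that do not represent activations at all, carry rounding errors forward in an analog residual stream, or tune each layer to cancel the errors of another.

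We answer both questions for wide Gaussian teachers. The main step reduces an arbitrary student to one that multiplies a codeword by each teacher matrix. Our contributions are as follows:

- **An exact limit.** We characterize the least output error by a finite-dimensional recursion, at every depth and every choice of layer resolutions. At width $m$ and fixed arithmetic precision, no spike code with $o(m^2)$ calibration bits does better (Theorem 3.1).
- **Optimality of progressive alignment.** A student built one layer at a time attains the limit. Within this budget, calibrating anything beyond biases gives no asymptotic gain (Theorem 4.1).
- **Resolution as a function of depth.** We bound the value of unrestricted retraining in plain networks and derive matching upper and lower bounds on the required resolution (Theorem 5.1 and Corollary 5.1).

## 2 PRELIMINARIES

For matrices with $r$ rows, we write

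$$\mathrm{Gr}(u)=u^\top u/r,\qquad \langle u,v\rangle=\operatorname{tr}(u^\top v)/r,\qquad |u|^2=\langle u,u\rangle,\qquad |u|_\Lambda=|u\Lambda^{1/2}|,$$

where $\Lambda\succeq0$. A *frame* is a matrix $f$ with $\mathrm{Gr}(f)=I$. Information is measured in bits.

### 2.1 Spike Codes and Neuron Resolution

A population of $m$ neurons processing $n$ tokens has *resolution* $b$ if it can emit at most $2^{mnb}$ spike patterns. Binary neurons with $T_{\rm sp}$ time steps have resolution $T_{\rm sp}$. A rate code that conveys only the spike count has resolution $\log_2(T_{\rm sp}+1)$. The definition also covers timing codes, unequal allocation among neurons, and codes that couple neurons.

### 2.2 Source Coding with Side Information

Let $(S,Y,H)$ be Euclidean random variables with $\mathbb E|H|^2<\infty$. A *block code* of length $r$ and rate $R>0$ acts on $r$ independent copies. It assigns a codebook of at most $2^{rR}$ words to each value of $S^r$. It then selects a word using $(S^r,Y^r)$, with the aim of approximating $H^r$.

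We use the conditional rate–distortion theorem for a remote source (Dobrushin & Tsybakov, 1962; Gray, 1972; Wyner, 1978). It states that the least expected distortion per copy is at least

$$\inf\big\{\mathbb E|H-U|_\Lambda^2:\ U\text{ is generated from }(S,Y),\ I(Y;U\mid S)\le R\big\}\tag{1}$$

for every $r$, and converges to this value as $r\to\infty$.

## 3 THE LIMIT OF CROSS-RESOLUTION TRANSFER

### 3.1 Problem Setup

**Teacher.** Fix the number of weight matrices $L$, the number of tokens $n$, and a head dimension $k$. The width $m$ tends to infinity through multiples of $k$, and the rows of each activation matrix are divided into *heads* of $k$ rows. The input $x\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,V_0)$ rows. Independently, $W_1,\dots,W_L\in\mathbb R^{m\times m}$ have independent $\mathcal N(0,1/m)$ entries. We denote their joint law by $\gamma$. The teacher computes

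$$z_0=x,\qquad h_\ell=\phi_\ell(z_0,\dots,z_{\ell-1}),\qquad z_\ell=W_\ell h_\ell,\tag{2}$$

and outputs $h_{L+1}=\phi_{L+1}(z_0,\dots,z_L)$. Each $\phi_\ell:(\mathbb R^{k\times n})^\ell\to\mathbb R^{k\times n}$ is a fixed Lipschitz map, applied to each head.

This form includes residual connections. It also includes gated units and softmax attention with clipped inputs. Normalization is represented by fixed scale factors.

**Student.** A student consists of a *host* and $L$ *synaptic arrays*. They share a random seed independent of $(x,W)$, which may contain calibration data. They also share a *calibration record* $A$ of at most $cm$ bits. The record is an arbitrary function of the seed and all the weights. On input $x$, the student computes

$$M_\ell=\mathrm{Enc}_\ell(x,R_{<\ell},A),\qquad R_\ell=\mathrm{Syn}_\ell(M_\ell,W_\ell,A),\qquad \hat h=\mathrm{Out}(x,R_{\le L},A).\tag{3}$$

The host's spike pattern $M_\ell$ has a fixed resolution $b_\ell>0$. The array's response $R_\ell$ has at most $pm$ bits. All maps are measurable, may use the seed, and are otherwise unrestricted. The budgets $c,p\ge1$ may depend on $m$.

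The host can keep a full-precision residual stream and all earlier rounding errors. Postsynaptic currents reported at fixed precision over a fixed number of time steps have $p=O(1)$. A record with $c=o(m)$ can hold, at fixed precision, thresholds, initial potentials, and adapters of rank $o(m)$, all optimized end to end. It can also hold $o(m)$ calibration examples per layer, from which an array may refit its entire matrix.

**The limiting recursion.** We separate each pre-activation into an input-independent part $S_j$ and a fluctuating part $X_j$. These are independent centered Gaussian $k\times n$ matrices, with independent rows of covariance $K_j$ and $V_j$. Starting from $K_0=0$ and $V_0$, define

$$\begin{aligned}H_\ell&=\phi_\ell(S_{<\ell}+X_{<\ell}),&\bar\phi_\ell(s)&=\mathbb E\,\phi_\ell(s+X_{<\ell}),\\K_\ell&=\mathbb E\,\mathrm{Gr}\big(\bar\phi_\ell(S_{<\ell})\big),&V_\ell&=\mathbb E\,\mathrm{Gr}\big(H_\ell-\bar\phi_\ell(S_{<\ell})\big).\end{aligned}\tag{4}$$

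An *error profile* is a sequence $D=(D_0,\dots,D_L)$ with $D_0=0$ and $0\preceq D_j\preceq V_j$. It splits $X_j=Y_j+N_j$ into independent Gaussian parts. The retained part $Y_j$ has row covariance $V_j-D_j$, and the lost part $N_j$ has row covariance $D_j$.

Let $\Psi_\ell(\Lambda;D)$ be the value of Equation 1 for $(S_{<\ell},Y_{<\ell},H_\ell)$ at rate $knb_\ell$. It depends on $D$ only through $D_{<\ell}$. We call $D$ *feasible* if

$$\operatorname{tr}(\Lambda D_\ell)\ge\Psi_\ell(\Lambda;D)\qquad\text{for all }\Lambda\succeq0\text{ and }1\le\ell\le L.\tag{5}$$

Finally, define

$$\mathcal E(D)=\mathbb E\big|H_{L+1}-\mathbb E[H_{L+1}\mid S,Y]\big|^2,\qquad \mathcal E^\star=\min_{D\text{ feasible}}\mathcal E(D).\tag{6}$$

**Lemma 3.1 (Monotonicity of inherited error).** *The functions $\Psi_\ell(\Lambda;\cdot)$ and $\mathcal E$ are continuous and nondecreasing in each $D_j$ for the order $\preceq$. The minimum in Equation 6 is attained. For $n=1$, the recursion*

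$$d_0=0,\qquad d_\ell=\Psi_\ell(1;d)\tag{7}$$

*gives the least feasible profile, and $\mathcal E^\star=\mathcal E(d)$.*

### 3.2 Theoretical Analysis

**Theorem 3.1 (Limit for all spike codes).** *Suppose $cp=o(m)$. For every sequence of students and every $\eta>0$,*

$$\mathbb P\big(|\hat h-h_{L+1}|\le\sqrt{\mathcal E^\star}-\eta\big)\longrightarrow0.\tag{8}$$

*In particular, $\liminf_m\mathbb E|\hat h-h_{L+1}|^2\ge\mathcal E^\star$.*

For bounded $p$, the condition $c=o(m)$ cannot be replaced by $c=O(m)$. A record of $Cm^2$ bits describes the teacher to any prescribed operator-norm accuracy when $C$ is large. The host can then evaluate the network by itself.

The proof has to overcome two obstacles. The record can be much longer than all the spike patterns combined, and it makes the layers dependent. Moreover, an array need not perform a matrix multiplication. We first replace the record's effect by a product distribution on the weights. We then couple each array to a linear one. These reductions cost a factor $e^{-o(m)}$ in success probability, whereas a student with linear arrays beats the limit with probability $e^{-\Omega(m)}$.

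The argument also tolerates changes to the teacher's distribution.

**Corollary 3.1 (Fine-tuned teachers).** *Suppose $K_1=\dots=K_L=0$. Theorem 3.1 remains valid for any law of the weights with density at most $2^{cm}$ relative to $\gamma$, provided that $\max_\ell\|W_\ell\|_{\rm op}\le3$ with probability tending to one.*

For example, ZO-SGD started at $W^0\sim\gamma$ produces $W^0+\sum_ta_tZ_t$, with independent directions $Z_t\sim\gamma$ and adaptively chosen scalars $a_t$. Suppose these scalars occupy $cm$ bits in total. After division by $(1+\sum_ta_t^2)^{1/2}$, each fixed choice of scalars gives the law $\gamma$. The normalized teacher therefore satisfies the density condition, whatever the task.

Complete proofs are given in Appendix B.

## 4 PROGRESSIVE ALIGNMENT ATTAINS THE LIMIT

### 4.1 Framework Overview

A *progressive student* is built in two stages.

**Bias calibration.** One pass through the teacher records biases $S_\ell\approx W_\ell\bar\phi_\ell(S_{<\ell})$, starting from $S_0=0$. Here $S_\ell$ has $m$ rows. Nothing else is recorded.

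**Layer-wise alignment.** Set $\hat z_0=x$. With the earlier layers frozen, layer $\ell$ uses $(S_{<\ell},\hat z_{<\ell})$ to choose a word $u_\ell$. Its codebook has at most $2^{mnb_\ell}$ words and is determined by $S_{<\ell}$. The layer outputs $\hat z_\ell\approx W_\ell u_\ell$. Its code is chosen to minimize

$$\mathcal J_\ell=\mathbb E|W_\ell u_\ell-z_\ell|_{\Lambda_\ell}^2.\tag{9}$$

In both stages, $\approx$ denotes an error that vanishes in mean square. The final output is a function of the biases and the $\hat z_\ell$.

Equation 9 is the alignment loss of Anonymous (2026), applied to each matrix and with a weighting of the tokens. Here it is minimized over spike codes, with the weights held fixed.

### 4.2 Optimality

**Theorem 4.1 (Optimal transfer).** *Let $c,p\to\infty$, however slowly. There are nonzero matrices $\Lambda_\ell\succeq0$ and a progressive student with these budgets such that each layer minimizes $\mathcal J_\ell$ up to $o(1)$, given the earlier layers, and*

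$$\mathbb E|\hat h-h_{L+1}|^2\longrightarrow\mathcal E^\star.\tag{10}$$

*For $n=1$, we may take $\Lambda_\ell=1$ and obtain $\mathcal J_\ell\to d_\ell$ for every $\ell$. No student with $cp=o(m)$ estimates any $z_\ell$ with smaller limiting error.*

Thus $\mathcal E^\star$ is the exact optimum whenever $c,p\to\infty$ and $cp=o(m)$. Throughout this range, a larger calibration budget has no asymptotic value. For one token, accepting extra error in an early layer never lowers the error attainable later.

## 5 RESOLUTION AND DEPTH

In this section, $n=k=V_0=1$, every layer has resolution $b$, and $a=4^{-b}$. Let $\phi$ be Lipschitz with $\mathbb E\phi(Z)^2=1$ for a standard normal $Z$. For standard normals $Z,Z'$ with correlation $r$, define

$$\varrho(r)=\mathbb E\,\phi(Z)\phi(Z'),\qquad\Gamma(t)=1-\varrho(1-t),\qquad\chi=\mathbb E\,\phi'(Z)^2.$$

We write $\Gamma^{\circ L}$ for the $L$-fold iterate of $\Gamma$.

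### 5.1 The Value of Unrestricted Retraining

The *plain network* has $h_1=x$ and $h_{\ell+1}=\phi(z_\ell)$. An *unrestricted student* encodes $x$ at resolution $b$, using a code chosen independently of the weights. It may then output any function of that spike pattern and the entire teacher. This includes retraining all weights on unlimited data.

**Theorem 5.1 (Unrestricted retraining).** *For the plain network, the least mean squared error of an unrestricted student converges to $\Gamma^{\circ L}(a)$. Moreover,*

$$\Gamma^{\circ L}(a)\le\mathcal E^\star\le\Gamma^{\circ L}\big(1-(1-a)^L\big).\tag{11}$$

*Hence a progressive student at resolution $b+\frac12\log_2L$ is asymptotically at least as accurate as every unrestricted student at resolution $b$. For $\phi(t)=t$, we have $\mathcal E^\star=1-(1-a)^L$, so this gap is sharp as $a\to0$.*

### 5.2 Depth Laws

The *pre-normalized residual network* with $J$ blocks computes

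$$r_0=x,\qquad r_j=r_{j-1}+W_{2j}\,\phi\big(W_{2j-1}r_{j-1}/\sqrt j\big),$$

and outputs $r_J/\sqrt{J+1}$.

**Corollary 5.1 (Required resolution).** *Suppose $\phi$ is nonlinear, $\mathbb E\phi(Z)=0$, and $\phi'$ is the sum of a Lipschitz function and a step function with finitely many jumps. Then $\chi>1$. For $0<\varepsilon\le\varepsilon_\phi$, the least resolution with $\mathcal E^\star\le\varepsilon$ is as follows.*

| Teacher | Required resolution |
|---|---|
| Plain, $L$ layers | $\frac L2\log_2\chi+\frac12\log_2\frac1\varepsilon+O(1)$ |
| Pre-normalized residual, $J$ blocks | $\frac{\chi-1}2\log_2J+\frac12\log_2\frac1\varepsilon+O(1)$ |

*The constant $\varepsilon_\phi>0$ and the $O(1)$ bounds depend only on $\phi$. Codes that act on each neuron separately attain both expressions.*

## 6 CONCLUSION

We determined how much of a wide Gaussian teacher can be transferred through neurons of a given resolution, and showed that progressive alignment attains this limit. The results concern representation error, with depth and sequence length fixed as width grows. They do not cover arbitrary pretrained weights, and the exactly optimal codes need not be efficient.

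Refitting all weights on a large calibration set, as in the experiments of Anonymous (2026), falls outside Theorem 3.1. Theorem 5.1 bounds its benefit for plain networks. The corresponding question for residual networks remains open.

## REFERENCES

Anonymous. Enabling downstream adaptation of spiking LLMs: From zeroth-order learning to cross-resolution transfer. Submission to ICLR 2027, 2026.

Y. Arai and Y. Ichikawa. Quantization error propagation: Revisiting layer-wise post-training quantization. *NeurIPS*, 2025.

M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

Y. Blumenfeld, D. Gilboa, and D. Soudry. A mean field theory of quantized deep networks: The quantization-depth trade-off. *NeurIPS*, 2019.

S. Coretti, Y. Dodis, S. Guo, and J. Steinberger. Random oracles and non-uniformity. *EUROCRYPT*, 2018.

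P. Cuff, H.-I. Su, and A. El Gamal. Cascade multiterminal source coding. *ISIT*, 2009.

A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks. *NeurIPS*, 2016.

R. Dobrushin and B. Tsybakov. Information transmission with additional noise. *IRE Trans. Inf. Theory*, 1962.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.

S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

R. M. Gray. Conditional rate-distortion theory. Technical report, Stanford University, 1972.

T. Guo. When does compensating inherited quantization error help? arXiv:2610.16020, 2026.

J. Hron, Y. Bahri, J. Sohl-Dickstein, and R. Novak. Infinite attention: NNGP and NTK for deep attention networks. *ICML*, 2020.

Z. Kelley and R. Meka. Strong bounds for 3-progressions. *FOCS*, 2023.

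Y. Li, S. Deng, X. Dong, R. Gong, and S. Gu. A free lunch from ANN: Towards efficient, accurate spiking neural networks calibration. *ICML*, 2021.

K. Marton. Bounding $\bar d$-distance by informational divergence. *Ann. Probab.*, 1996.

O. Ordentlich and Y. Polyanskiy. Optimal quantization for matrix multiplication. arXiv:2410.13780, 2024.

B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.

V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

A. S. Tarawneh. Depth laws for the precision floor of trained neural networks. arXiv:2609.32060, 2026.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

A. D. Wyner. The rate-distortion function for source coding with side information at the decoder II: General sources. *Information and Control*, 1978.

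X. Xing et al. SpikeLLM: Scaling up spiking neural network to large language models via saliency-based spiking. *ICLR*, 2025.

G. Yang. Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. *NeurIPS*, 2019.

G. Yang and S. Schoenholz. Mean field residual networks: On the edge of chaos. *NeurIPS*, 2017.

Y. Yang, P. Grover, and S. Kar. Rate distortion for lossy in-network linear function computation and consensus. *IEEE Trans. Inf. Theory*, 2017.

H. Zheng et al. Distribution-aware multi-granularity phase coding. *ICLR*, 2026.

# APPENDIX

## A RELATED WORKS

**Conversion and layer-wise calibration.** Li et al. (2021) calibrate converted spiking networks layer by layer, including their biases. Anonymous (2026) use progressive alignment to transfer a fine-tuned model across resolutions. Arai & Ichikawa (2025) and Guo (2026) analyze compensation of inherited error in weight quantization. These works study particular procedures.

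**Rate–distortion theory for computation.** Ordentlich & Polyanskiy (2024) solve the quantization problem for one Gaussian matrix product, including the value $4^{-b}$ when one factor is quantized. Cuff et al. (2009) study cascades of encoders. Yang et al. (2017) prove that distortion accumulates when Gaussian sources are summed over a tree, with bounds that meet as distortion vanishes. These are the closest converses known to us. Our problem involves a nonlinear network of matrices with shared calibration, and our bounds meet at every resolution.

**Wide networks.** Our teacher is a tensor program (Yang, 2019), with many attention heads as in Hron et al. (2020). The correlation map $\varrho$ comes from Poole et al. (2016) and Daniely et al. (2016). Exponential amplification in plain networks and polynomial amplification in residual networks are known (Poole et al., 2016; Yang & Schoenholz, 2017). Blumenfeld et al. (2019) and Tarawneh (2026) relate depth to precision for specified quantizers. Corollary 5.1 shows that no spike code with $o(m^2)$ calibration bits escapes this amplification.

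**Proof techniques.** Step 1 below is a density-increment argument, in the spirit of presampling (Coretti et al., 2018) and of Kelley & Meka (2023). Lemma B.3 is related to measure decomposition by pinning (Eldan, 2020). Step 4 uses Gaussian conditioning as in Bayati & Montanari (2011).

## B PROOFS

### B.1 Conventions and Standard Facts

Constants $C$ do not depend on $m$. A sequence of events is *rare* if its probabilities are $e^{-\Omega(m)}$, and *substantial* if they are $e^{-o(m)}$. A sequence that is not rare is substantial along a subsequence. Removing a rare event from a substantial one leaves it substantial. A random variable is *negligible* if, for each $\eta>0$, the event that its norm exceeds $\eta$ is rare.

We use the following standard facts.

- If a frame $f$ is independent of $W_\ell$, then $W_\ell f$ is a standard Gaussian matrix independent of $f$. Also, $\{\|W_\ell\|_{\rm op}>3\}$ is rare.
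- A function of standard Gaussian $m$-row matrices that is $C$-Lipschitz in $|\cdot|$ differs negligibly from its mean. If it is nonnegative, the same holds for its root mean square. The bounds depend only on $C$.
- Two sets of standard Gaussian measure $\alpha$ and $\beta$ are within Euclidean distance $\sqrt{2\ln(1/\alpha)}+\sqrt{2\ln(1/\beta)}$ (Marton, 1996; Talagrand, 1996).
- If $\nu(F)\le\nu'(F^r)+\delta$ for every closed $F$, where $F^r$ is its closed $r$-neighborhood, then some coupling of $\nu$ and $\nu'$ has distance above $r$ with probability at most $\delta$ (Strassen, 1965).

For large $t$, let $[z]_t$ be the nearest point in a $3t2^{-t/n}$-net of $\{|z|\le t\}$ that contains $0$. By a volume bound, the net can have at most $2^{tm}$ points. The rounding error vanishes uniformly on bounded sets as $t\to\infty$.

The letters $S,X,Y,N$ also denote $m$-row matrices whose heads are independent copies of the variables in Section 3.1. A deterministic sequence $s=(s_0,\dots,s_L)$, indexed by $m$, is *typical* if $s_0=0$ and its empirical law over heads converges to the law of $S$ in quadratic Wasserstein distance.

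**Proof of Lemma 3.1.** Write $Y_j=G_j(V_j-D_j)^{1/2}$ and $N_j=G_j'D_j^{1/2}$, with $G,G'$ standard Gaussian. Replacing $Y$ by $G$ in Equation 1 does not change its value, since the remainder of $G$ is independent randomness. The admissible channels then do not depend on $D$, while $H_\ell$ varies continuously in $L^2$. This proves continuity of $\Psi_\ell$.

Suppose $D_j\preceq D_j'$ for all $j$. We can couple the two splittings so that $Y'$ is generated from $Y$, independently of $(S,N)$. A channel from $(S,Y')$ then gives a channel from $(S,Y)$ with the same distortion. Its information is no larger, by data processing. This proves monotonicity. Dropping the information constraint gives both claims for $\mathcal E$.

The choice $U=\bar\phi_\ell(S_{<\ell})$ gives $\Psi_\ell(\Lambda;D)\le\operatorname{tr}(\Lambda V_\ell)$. The feasible set is therefore nonempty and compact. The claim for $n=1$ follows by induction from monotonicity. □

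### B.2 Perturbations of Gaussian Matrices

**Lemma B.1 (Coupling).** *Let $\nu$ have density at most $e^q$, where $q\ge m$, relative to the law $\gamma_0$ of a matrix with independent $\mathcal N(0,1/m)$ entries. There is a coupling of $W\sim\nu$ and $\widetilde W\sim\gamma_0$, measurable in $\nu$, such that*

$$\mathbb P\big(\|W-\widetilde W\|_F^2>25q/m\big)\le e^{-q}.$$

*Proof.* Put $r=4\sqrt{q/m}$. If $\nu(F)>e^{-q}$, then $\gamma_0(F)>e^{-2q}$, and the distance bound gives $\gamma_0(F^r)\ge1-e^{-q}$. Hence $\nu(F)\le\gamma_0(F^r)+e^{-q}$ for every closed $F$.

By Strassen's theorem, the optimal transport cost for $\min\{1,(\|W-\widetilde W\|_F-r)_+\}$ is at most $e^{-q}$. Optimal plans for this continuous cost can be chosen measurably (Villani, 2009, Corollary 5.22). Finally, $r+1\le5\sqrt{q/m}$. □

Let $e$ be a random $m\times n$ matrix, $F$ an event, and $M$ a finite-valued random variable. We say that $e$ is *spread on $F$ given $M$* if $F\cap\{|\langle e,v(M)\rangle|>\eta\}$ is rare for every $\eta>0$ and every sequence of maps with $|v(\cdot)|=1$. By choosing nearly worst maps, the exponential bound is uniform in $v$.

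**Lemma B.2 (Small perturbations miss spread inputs).** *Suppose $e$ is spread on $F$ given $M$, and $|e|\le C$ on $F$. Let $\Delta$ be conditionally independent of $(e,1_F)$ given $M$. Suppose that, outside a rare event, $\|\Delta\|_{\rm op}\le6$ and $\|\Delta\|_F^2\le\delta_mm$, where $\delta_m\to0$. Then $1_F|\Delta e|$ is negligible.*

*Proof.* Fix $\eta>0$ and work outside the rare event. At most $\delta_mm/\eta^2$ singular values of $\Delta$ exceed $\eta$. Let $P$ project onto their right singular vectors. The range of $e\mapsto Pe$ has dimension $o(m)$, so its unit sphere has a $\frac12$-net $\{v_i\}$ of size $e^{o(m)}$. On $F$,

$$|\Delta e|\le C\eta+6|Pe|\le C\eta+12\max_i|\langle e,v_i\rangle|.$$

Each $v_i$ is a function of $\Delta$. By conditional independence, the uniform exponential bound applies to it. A union bound completes the proof. □

**Lemma B.3 (Extracting a codeword).** *Suppose $F$ is substantial and $|e|\le C$ on $F$. Along a subsequence, there are maps $w$ and bounded numbers $r_m$ such that*

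$$F'=F\cap\{|e-w(M)|\le r_m\}$$

*is substantial and $e-w(M)$ is spread on $F'$ given $M$.*

*Proof.* Let $r_*\le C$ be the infimum of all $r$ such that $F\cap\{|e-w(M)|\le r\}$ is substantial for some maps $w$ along some subsequence. A diagonal choice gives a subsequence, maps $w$, and $r_m\to r_*$ for which $F'$ is substantial.

Suppose $e-w(M)$ is not spread. Along a further subsequence, $F'\cap\{\langle e-w(M),v(M)\rangle>\eta\}$ is then substantial for some $\eta>0$ and unit-valued maps $v$. On this event,

$$|e-w(M)-\eta v(M)|^2\le r_m^2-\eta^2.$$

This contradicts the definition of $r_*$. □

### B.3 The Centered Teacher and the Bound for One Layer

For a typical $s$, put $\mu_\ell=\bar\phi_\ell(s_{<\ell})$. The *centered teacher* has Gaussian weights and computes

$$z_0=x,\qquad h_\ell=\phi_\ell(z_{<\ell}),\qquad e_\ell=h_\ell-\mu_\ell,\qquad z_\ell=s_\ell+W_\ell e_\ell.\tag{12}$$

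**Lemma B.4 (Centered activations).** *In the centered teacher, $\mathrm{Gr}(e_\ell)-V_\ell$ is negligible. Moreover, $e_\ell$ is spread on the whole sample space, with $M$ constant.*

*Proof.* By polar decomposition, $W_je_j=G_j\mathrm{Gr}(e_j)^{1/2}$, where the $G_j$ are independent standard Gaussian matrices, independent of $x$. Put $X_0=x$ and $X_j=G_jV_j^{1/2}$. By induction, $e_\ell$ differs negligibly from

$$e^\circ=\phi_\ell(s_{<\ell}+X_{<\ell})-\mu_\ell.$$

This is a Lipschitz function of Gaussian matrices, with mean zero. Hence $\langle e^\circ,v\rangle$ is negligible, uniformly over $|v|=1$.

The matrix $\mathbb E\,\mathrm{Gr}(e^\circ)$ is the average over heads of a bounded continuous function of $s$, so it converges to $V_\ell$. Concentration of $|e^\circ y|$ for fixed $y\in\mathbb R^n$, followed by polarization, gives the first claim. □

**Lemma B.5 (One layer).** *Fix a typical $s$, a profile $D$, and $\Lambda\succeq0$. Let $h^\circ=\phi_\ell((s+Y+N)_{<\ell})$, and let $(Y,\hat u)$ be independent of $N$.*

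1. *If $\ell\le L$ and $\hat u$ lies in a fixed set of at most $2^{mnb_\ell}$ matrices, then $\big(\sqrt{\Psi_\ell(\Lambda;D)}-|h^\circ-\hat u|_\Lambda\big)_+$ is negligible.*
2. *If $\ell=L+1$, then $\big(\sqrt{\mathcal E(D)}-|h^\circ-\hat u|\big)_+$ is negligible.*

*Proof.* Define $\rho(s,Y,u)=(\mathbb E_N|h^\circ-u|_\Lambda^2)^{1/2}$. This function is Lipschitz in $(s,Y)$, uniformly in $u$. By concentration in $N$, the error $|h^\circ-\hat u|_\Lambda$ differs negligibly from $\rho(s,Y,\hat u)$.

If $\hat u\in\mathcal U$, the latter is at least $\inf_{u\in\mathcal U}\rho(s,Y,u)$. By concentration in $Y$, this infimum differs negligibly from its root mean square. That in turn is at least

$$\delta(s)=\inf_{\mathcal U}\Big(\mathbb E\inf_{u\in\mathcal U}\rho(s,Y,u)^2\Big)^{1/2},$$

where the outer infimum is over sets of the permitted size.

The function $\delta$ is Lipschitz and invariant under permutations of heads. Typicality therefore gives $\delta(s)-\delta(S)\to0$ in $L^2$. Moreover, $\mathbb E\delta(S)^2$ is the least distortion of a block code of length $m/k$. It converges to $\Psi_\ell(\Lambda;D)$ by Section 2.2.

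For the second claim, take $\Lambda=I$ and $\mathcal U=\mathbb R^{m\times n}$. Then $\mathbb E\delta(S)^2=\mathcal E(D)$. □

### B.4 Proof of the Main Theorem

**Proof of Theorem 3.1.** Enlarging the budgets, we may assume $c,p\to\infty$ while $cp=o(m)$. Suppose the event in Equation 8, which we call *success*, has probability at least $\pi_0>0$ along a subsequence. For each $m$, fix a seed for which this remains true. We pass to further subsequences without changing notation.

Say that a student *beats the limit* if $\{|\hat h-h_{L+1}|\le\sqrt{\mathcal E^\star}-\eta'\}$ is substantial for some $\eta'>0$.

**Step 1: Making the layers independent.** Define

$$s_0=0,\qquad\mu_\ell=\bar\phi_\ell(s_{<\ell}),\qquad s_\ell=[W_\ell\mu_\ell]_c.$$

We have $W_\ell\mu_\ell=G_\ell\mathrm{Gr}(\mu_\ell)^{1/2}$ for independent standard Gaussian $G_\ell$. Induction and the law of large numbers give $|s_\ell-G_\ell K_\ell^{1/2}|\to0$ in probability. Thus, with probability tending to one, the empirical law of $s$ is within a deterministic $o(1)$ of its limit, and all operator norms are at most $3$.

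Put $C_0=1+\sqrt{\operatorname{tr}V_0}$. For large $m$, a set of teachers of measure at least $\pi_0/4$ has these properties and satisfies

$$\mathbb P_x(\text{success},\ |x|\le C_0)\ge\pi_0/4.\tag{13}$$

By the pigeonhole principle, $(A,s)$ is constant on a subset $\mathcal G$ with $\gamma(\mathcal G)\ge2^{-O(cm)}$. Freeze these values. The resulting sequence $s$ is typical. From now on, we run the student with the frozen record on every teacher.

A *rectangle* is a product of measurable sets of matrices, one set for each layer. The set $\mathcal G$ lies in the rectangle

$$B^0=\prod_\ell\{W_\ell:\ \|W_\ell\|_{\rm op}\le3,\ [W_\ell\mu_\ell]_c=s_\ell\}.$$

Set $\theta=\sqrt{c/(pm)}$, so that $\theta p\to0$ and $c/\theta=o(m)$. Among rectangles $B\subseteq B^0$ of positive measure, choose one that attains at least half the supremum of

$$\Phi(B)=\gamma(\mathcal G\cap B)^{1+\theta}/\gamma(B).$$

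Since $\gamma(B)^\theta\ge\Phi(B)\ge\frac12\gamma(\mathcal G)^{1+\theta}$, we obtain

$$\gamma(B)\ge e^{-o(m^2)}.\tag{14}$$

Every rectangle $B'\subseteq B$ of positive measure satisfies $\Phi(B')\le2\Phi(B)$. Rearranging gives

$$\gamma(B'\mid B)\ge\tfrac12\,\gamma(B'\mid\mathcal G\cap B)^{1+\theta}.\tag{15}$$

Fix $x$ with $|x|\le C_0$. Consider the rounded teacher pass $z_0'=x$, $z'_\ell=[W_\ell\phi_\ell(z'_{<\ell})]_p$. Uniformly on $B^0$, it is within $o(1)$ of the exact pass. Call $(R_\ell,z_\ell')_{\ell=1}^L$ the *transcript*. Given its earlier entries, the $\ell$-th entry depends only on $W_\ell$. Transcripts therefore partition $B$ into at most $2^{2Lpm}$ rectangles.

Call a transcript *good* if $|\hat h-\phi_{L+1}(z')|\le\sqrt{\mathcal E^\star}-3\eta/4$. For large $m$, success implies a good transcript. A good transcript implies error at most $\sqrt{\mathcal E^\star}-\eta/2$ throughout its rectangle.

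Let $t(x)$ be the probability of a good transcript under $\gamma(\cdot\mid\mathcal G\cap B)$, with $t(x)=0$ for $|x|>C_0$. Equation 13 gives $\mathbb Et(x)\ge\pi_0/4$. Sum Equation 15 over good transcripts, and apply Jensen's inequality to this sum and then to the average over $x$. The probability of a good transcript under $\gamma(\cdot\mid B)$ is at least

$$\tfrac12\,2^{-2L\theta pm}(\pi_0/4)^{1+\theta}=e^{-o(m)}.$$

Thus the student beats the limit under the product law $\gamma(\cdot\mid B)$.

**Step 2: Restoring Gaussian weights.** Apply Lemma B.1 independently to each factor of this product law. By Equation 14, we obtain Gaussian matrices $\widetilde W_\ell$ such that $\Delta_\ell=W_\ell-\widetilde W_\ell$ satisfies the norm bounds of Lemma B.2.

Run the centered teacher with weights $\widetilde W$, and mark its variables with tildes. Then

$$z_\ell-\tilde z_\ell=W_\ell(h_\ell-\tilde h_\ell)+(W_\ell\mu_\ell-s_\ell)+\Delta_\ell\tilde e_\ell.$$

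The first term is negligible by induction, and the second is $o(1)$ on $B^0$. The matrix $\Delta_\ell$ is independent of $\tilde e_\ell$, so the third is negligible by Lemmas B.4 and B.2. The two teachers' outputs therefore differ negligibly.

An array holding $\widetilde W_\ell$ can privately sample $W_\ell$ from the coupling and respond as before. We thus have a student with no record and with randomized arrays that beats the limit on the centered teacher. We now drop the tildes.

**Step 3: Making the arrays linear.** Call an array *linear* if it returns $W_\ell f(M_\ell)$ exactly, where $f$ is a fixed map to $m\times n$ frames. We make the arrays linear in the order $\ell=1,\dots,L$, allowing the host to be randomized.

Fix $\ell$, and write $W,M,R,e$ for the variables of this layer. Let $\mathcal P$ be generated by $x$, the host's randomness, and the earlier matrices and responses. Then $(M,e)$ is $\mathcal P$-measurable, while $W$ and the array's randomness are independent of $\mathcal P$.

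Let $\mathcal S$ be the substantial event on which the student beats the limit. The event $\{\mathbb P(\mathcal S\mid\mathcal P)\ge\mathbb P(\mathcal S)/2\}$ has probability at least $\mathbb P(\mathcal S)/2$. By Lemma B.4, its intersection $F$ with $\{|e|\le C\}$ is substantial for a suitable $C$. Lemma B.3 gives a map $w$ and a substantial $\mathcal P$-measurable event $F'\subseteq F$. Consequently,

$$\mathbb P(\mathcal S\cap F')\ge\mathbb P(F')\,\mathbb P(\mathcal S)/2=e^{-o(m)}.\tag{16}$$

Choose a frame $f(M)$ whose span contains the columns of $w(M)$. Given $M$, split $W$ into $G=Wf(M)$ and its restriction $W^\perp$ to the orthogonal complement. These are independent Gaussian matrices.

Except with probability $e^{-m}$, the observed response has conditional probability at least $2^{-pm}e^{-m}$ given $(M,G)$. In that case, Bayes' rule shows that the law of $W^\perp$ given $(M,G,R)$ has density at most $e^{(p+1)m}$ relative to its Gaussian law. Use Lemma B.1, conditionally on $(M,G,R)$, to couple it to a Gaussian $\widetilde W^\perp$. In the exceptional case, draw $\widetilde W^\perp$ independently.

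Let $\widetilde W$ have the parts $(G,\widetilde W^\perp)$, and put $\Delta=W-\widetilde W$. The construction has three properties.

1. The matrix $\widetilde W$ is Gaussian and independent of $\mathcal P$.
2. The law of $R$ given $(\mathcal P,\widetilde W)$ depends only on $(M,G)$.
3. The matrix $\Delta$ is conditionally independent of $\mathcal P$ given $M$. It satisfies $\Delta w(M)=0$ and, since $p=o(m)$, the norm bounds of Lemma B.2.

Replace $W$ by $\widetilde W$ in the teacher. Let the array return $G=\widetilde Wf(M)$, and let the host sample $R$ from $(M,G)$. By the first two properties, this is a valid student for a centered Gaussian teacher, coupled to have the same output as before.

By the third property and Lemma B.2, $\Delta e=\Delta(e-w(M))$ is negligible on $F'$. The later layers have bounded Lipschitz constants outside a rare event, so the teacher's output changes negligibly on $F'$. By Equation 16, the new student still beats the limit.

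**Step 4: Bounding a student with linear arrays.** Write $f_\ell$ for the frame selected at layer $\ell$, and decompose

$$e_\ell=f_\ell\alpha_\ell+f_\ell'\beta_\ell,$$

where $[f_\ell,f'_\ell]$ is a frame and $\alpha_\ell,\beta_\ell\in\mathbb R^{n\times n}$. Put $G_\ell=W_\ell f_\ell$ and $G'_\ell=W_\ell f'_\ell$. By successive conditioning, all these matrices are independent standard Gaussians, independent of $x$ and the host's randomness. The host observes only $x$, its randomness, and $G$. Its frames $f_\ell$ and its output are therefore independent of $G'$, jointly with $(x,G)$.

The coefficients satisfy $\alpha_\ell^\top\alpha_\ell+\beta_\ell^\top\beta_\ell=\mathrm{Gr}(e_\ell)$, so they are bounded outside a rare event. Divide their joint range into polynomially many cells of diameter $1/m$. Some cell meets the event $\mathcal S$ of the current student in a substantial event $\mathcal S'$. Along a subsequence, these cells converge to a point $(\bar\alpha_\ell,\bar\beta_\ell)_\ell$. Define

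$$D_\ell=\bar\beta_\ell^\top\bar\beta_\ell,\qquad Y_\ell=G_\ell\bar\alpha_\ell,\qquad N_\ell=G'_\ell\bar\beta_\ell,$$

with $D_0=0$, $Y_0=x$, and $N_0=0$. Lemma B.4 gives $\bar\alpha_\ell^\top\bar\alpha_\ell=V_\ell-D_\ell$, so $D$ is a profile. On $\mathcal S'$, each $z_\ell$ differs negligibly from $s_\ell+Y_\ell+N_\ell$.

The matrix $\hat u=\mu_\ell+f_\ell\bar\alpha_\ell$ takes at most $2^{mnb_\ell}$ values. Uniformly on $\mathcal S'$, we have $|h_\ell-\hat u|_\Lambda^2\to\operatorname{tr}(\Lambda D_\ell)$. If Equation 5 failed for some $\Lambda$ and $\ell$, the first part of Lemma B.5 would make $\mathcal S'$ rare. Hence $D$ is feasible, and $\mathcal E(D)\ge\mathcal E^\star$.

The second part of Lemma B.5, applied to $\hat h$, now makes $\mathcal S'$ rare. This is a contradiction. □

**Proof of Corollary 3.1.** The assumption gives $\bar\phi_\ell(0)=0$ for $\ell\le L$. Thus $s=0$ for every teacher, and $s$ is typical. The set of teachers selected in Equation 13 has probability at least $\pi_0/4$ under the new law, so its $\gamma$-measure is at least $2^{-cm}\pi_0/4$. We again obtain $\gamma(\mathcal G)\ge2^{-O(cm)}$. The rest of the proof does not use the original law of the teacher. □

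### B.5 Optimality of Progressive Alignment

**Proof of Theorem 4.1.** We choose a profile, find block codes for it, and implement these codes in the network.

**Choosing the profile.** Among the minimizers in Equation 6, choose $D$ to minimize $\sum_\ell\operatorname{tr}D_\ell$. For $n=1$, this is the profile $d$.

Let $\mathcal R_\ell$ be the set of symmetric matrices that satisfy the $\ell$-th constraint of Equation 5, with $D_{<\ell}$ fixed. It is a closed convex set of positive semidefinite matrices, and it is upward closed for $\preceq$. The matrix $D_\ell$ is minimal in $\mathcal R_\ell$, since lowering it would preserve feasibility and optimality by Lemma 3.1.

There is therefore a supporting hyperplane at $D_\ell$ with a nonzero normal $\Lambda_\ell\succeq0$. Since $\mathcal R_\ell$ contains $\mathbb E\,\mathrm{Gr}(H_\ell-U)$ for every admissible $U$,

$$\operatorname{tr}(\Lambda_\ell D_\ell)=\Psi_\ell(\Lambda_\ell;D).\tag{17}$$

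**Choosing the codes.** The *error matrix* of a block code is the expected Gram matrix of its error. Consider the closure of the set of matrices that dominate the error matrix of some block code of rate $knb_\ell$. This set is convex, by concatenation of codes. Section 2.2 and separation by hyperplanes show that it equals $\mathcal R_\ell$.

Replace every codeword by the conditional mean of the target given the index and the side information. This can only decrease the error matrix. Minimality of $D_\ell$ then gives a sequence of such codes whose error matrices converge to $D_\ell$.

Move through this sequence slowly enough that the block length at width $m$ is $o(m)$. Apply the code to consecutive groups of heads, and use $\bar\phi_\ell(S_{<\ell})$ on the remaining heads.

**Implementing the codes.** We construct independent Gaussian matrices $S_j,Y_j,N_j$, with the prescribed covariances, such that

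$$\mathbb E|z_j-S_j-Y_j-N_j|^2\to0.\tag{18}$$

The record and the seed will determine $S_j$, and the host will know $Y_j$. Start with $S_0=N_0=0$ and $Y_0=x$.

At layer $\ell$, let $\mu=\bar\phi_\ell(S_{<\ell})$ and $h^\circ=\phi_\ell((S+Y+N)_{<\ell})$, and let $u_\ell$ be the selected word. Within each group of heads, $\mu$ and $u_\ell$ are conditional expectations of $h^\circ$ for nested $\sigma$-fields. The groups are independent, and their normalized norms have bounded fourth moments. Hence

$$\mathrm{Gr}\big([\mu,\ u_\ell-\mu,\ h^\circ-u_\ell]\big)\longrightarrow\operatorname{diag}(K_\ell,\ V_\ell-D_\ell,\ D_\ell)\quad\text{in }L^2.$$

Write the three diagonal blocks as $Q_i^\top Q_i$, with $Q_i$ of full row rank, omitting zero blocks. Multiply the three matrices on the right by the corresponding pseudoinverses $Q_i^+$. Gram–Schmidt, applied in the displayed order, gives a frame $[f_1,f_2,f_3]$ with

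$$\mu-f_1Q_1\to0,\qquad u_\ell-\mu-f_2Q_2\to0,\qquad h^\circ-u_\ell-f_3Q_3\to0$$

in mean square. Here $f_1$ is determined by $S_{<\ell}$, and $f_2$ by $S_{<\ell}$ and the spike pattern.

The matrices $G_i=W_\ell f_i$ are independent standard Gaussians, independent of everything constructed earlier. The record stores $[G_1]_{c/L}$, and the array returns $[G_2]_p$. For $i=1,2$, use a fresh part of the seed to draw $\widetilde G_i$ from the Gaussian law conditioned on having the same rounding as $G_i$. Then $\widetilde G_i$ is exactly Gaussian, and $\mathbb E|G_i-\widetilde G_i|^2\to0$. Set

$$S_\ell=\widetilde G_1Q_1,\qquad Y_\ell=\widetilde G_2Q_2,\qquad N_\ell=G_3Q_3,\qquad\hat z_\ell=S_\ell+Y_\ell.$$

For any $v$ independent of $W_\ell$, we have $\mathbb E|W_\ell v|_\Lambda^2=\mathbb E|v|_\Lambda^2$. Since $\mathbb E|h_\ell-h^\circ|^2\to0$, this proves Equation 18 at layer $\ell$. It also gives $S_\ell\approx W_\ell\mu$, $\hat z_\ell\approx W_\ell u_\ell$, and $\mathcal J_\ell\to\operatorname{tr}(\Lambda_\ell D_\ell)$.

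Any competing code for this layer is a block code of length $m/k$. By Section 2.2 and Equation 17, it cannot have a smaller limiting loss. The output $\hat h=\mathbb E[\phi_{L+1}(S+Y+N)\mid S,Y]$ has limiting error $\mathcal E(D)=\mathcal E^\star$.

For the last claim, take $n=1$ and apply Theorem 3.1 to the teacher whose output is $z_\ell$. Its limit is $d_\ell$ by Lemma 3.1. □

### B.6 Resolution and Depth

The Hermite expansion shows that $\varrho$ is a power series with nonnegative coefficients summing to one, and that $\varrho'(r)=\mathbb E\phi'(Z)\phi'(Z')$ (Daniely et al., 2016). Thus $\Gamma$ is nondecreasing and concave on $[0,1]$. If a standard normal $Z$ has an unobserved Gaussian part of variance $t$, the least mean squared error in estimating $\phi(Z)$ is $\Gamma(t)$.

Let $i_\ell=\mathbb E\operatorname{Var}(H_\ell\mid S,Y)$ be the inherited error under the profile $d$. Then

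$$i_\ell\le d_\ell\le i_\ell+a(V_\ell-i_\ell).\tag{19}$$

Indeed, the distortion in Equation 1 equals $i_\ell$ plus the distortion in coding $\mathbb E[H_\ell\mid S,Y]$. A source of variance $\sigma^2$ has distortion at most $a\sigma^2$ at rate $b$, with equality for a Gaussian source. Apply this conditionally on $S$. In particular, the upper bound is an equality when $\phi_\ell$ is linear.

**Proof of Theorem 5.1.** In the plain network, $d_1=a$, $i_{\ell+1}=\Gamma(d_\ell)$, $V_{\ell+1}=\Gamma^{\circ\ell}(1)$, and $\mathcal E^\star=\Gamma(d_L)$. Equation 19 gives the lower bound in Equation 11 and the formula for $\phi(t)=t$.

Put $t_\ell=1-(1-a)^\ell$. If $d_\ell\le\Gamma^{\circ(\ell-1)}(t_\ell)$, then concavity gives

$$d_{\ell+1}\le(1-a)\Gamma^{\circ\ell}(t_\ell)+a\Gamma^{\circ\ell}(1)\le\Gamma^{\circ\ell}(t_{\ell+1}).$$

This proves the upper bound by induction. The comparison of resolutions follows from $1-(1-a/L)^L\le a$.

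It remains to evaluate an unrestricted student. Fix its seed, and let $x,x'$ be conditionally independent copies of the input given its spike pattern $M$. This pair is independent of the weights. The least error is

$$\tfrac12\mathbb E|h_{L+1}(x)-h_{L+1}(x')|^2=1-\mathbb E\,\varrho^{\circ L}\!\left(\frac{\langle x,x'\rangle}{|x||x'|}\right)+o(1),\tag{20}$$

by the law of large numbers applied to the pair's Gram matrix at each layer.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\mathbb E[xx^\top\mid M]/m$. For a fixed integer $q$, let $P$ project onto the top $q$ eigenvectors. Then

$$\mathbb E\langle(I-P)x,(I-P)x'\rangle^2=\mathbb E\sum_{i>q}\lambda_i^2\le\mathbb E|x|^4/q\le3/q.$$

For a fixed projection of rank $q$, the ratio $|Px|^2/|x|^2$ has a beta distribution. It exceeds $t\in(0,1)$ with probability at most $(1-t)^{m/2}e^{o(m)}$. A union bound over the $2^{mb}$ spike patterns gives $|Px|^2,|Px'|^2\le1-a+o_{\mathbb P}(1)$.

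Since $q$ is arbitrary, $|\langle x,x'\rangle|\le1-a+o_{\mathbb P}(1)$. As $\varrho^{\circ L}(r)\le\varrho^{\circ L}(|r|)$, Equation 20 is at least $\Gamma^{\circ L}(a)-o(1)$.

For an optimal Gaussian source code, $\mathbb E\langle x,x'\rangle=\mathbb E|\mathbb E[x\mid M]|^2\to1-a$. The preceding upper bound and uniform integrability then give $\langle x,x'\rangle\to1-a$ in probability. This code attains the bound. □

**Proof of Corollary 5.1.** Since $\phi$ is centered and nonlinear, its Hermite expansion gives $\chi>1$ and $\Gamma(1)=1$. At correlation $1-t$, the assumption on $\phi'$ gives $\mathbb E(\phi'(Z)-\phi'(Z'))^2=O(\sqrt t)$. Hence, for a constant $C_1$,

$$\max\{t,\ \chi t-C_1t^{3/2}\}\le\Gamma(t)\le\chi t.$$

For the plain network, put $J=L$, $\epsilon_j=\Gamma(d_j)$, and $w_j=1$. For the residual network, put $\epsilon_j=(d_2+d_4+\dots+d_{2j})/(j+1)$ and $w_j=1/(j+1)$. In the latter case, $i_{2j-1}=\epsilon_{j-1}$ and $i_{2j}=\Gamma(d_{2j-1})$.

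In both cases, $\epsilon_0=0$, $\epsilon_1\ge a/2$, and $\mathcal E^\star=\epsilon_J$. Equation 19 gives

$$\Gamma(\epsilon_{j-1})-\epsilon_{j-1}\le\frac{\epsilon_j-\epsilon_{j-1}}{w_j}\le(\chi-1)\epsilon_{j-1}+(\chi+1)a.\tag{21}$$

Let $\Pi=\prod_{j\le J}(1+(\chi-1)w_j)$. Iterating the upper bound gives $\epsilon_J\le\frac{\chi+1}{\chi-1}a\Pi$.

For the lower bound, choose $\varepsilon_\phi$ so that $C_1\sqrt{\varepsilon_\phi}\le(\chi-1)/2$, and suppose $\epsilon_J\le\varepsilon_\phi$. The sequence $\epsilon_j$ is nondecreasing, so for $j\ge2$,

$$\epsilon_j/\epsilon_{j-1}\ge1+w_j\big(\chi-1-C_1\sqrt{\epsilon_{j-1}}\big)\ge1+w_j(\chi-1)/2.$$

The second inequality implies $w_j\sqrt{\epsilon_{j-1}}\le C(\sqrt{\epsilon_j}-\sqrt{\epsilon_{j-1}})$, and thus $\sum_jw_j\sqrt{\epsilon_{j-1}}\le C$. Taking logarithms in the first inequality and summing gives $\epsilon_J\ge a\Pi/C$. These constants depend only on $\phi$.

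The required resolution is therefore $\frac12\log_2(\Pi/\varepsilon)+O(1)$. We have $\Pi=\chi^L$ for the plain network and $\Pi=\Theta(J^{\chi-1})$ for the residual network.

Finally, the implementation in Appendix B.5 applies to any block codes whose words are conditional means, with their error matrices as the profile. Take optimal codes of length one. Pierce's lemma states that a real random variable with bounded fourth moment has a $q$-level quantizer with mean squared error $O(q^{-2})$ (Graf & Luschgy, 2000). Our sources are conditional means of $Z$ or $\phi(Z)$, so the constant depends only on $\phi$. The upper bound in Equation 21 then holds with $a$ replaced by $Ca$, which costs $O(1)$ bits. □
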